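# COUNTING THE LOOPS OF THE PROLONGED SIMPLEX ALGORITHM FOR THE NUCLEOLUS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Potters, Reijnierse and Ansing (1996) that their prolonged simplex algorithm finds the nucleolus of an $n$-person game with a nonempty imputation set in at most $n-1$ linear programs. The proof counts nonbasic variables: each loop adds one and removes at least two.

*Key words.* TU-game, nucleolus, simplex method.

**1. Introduction.** The nucleolus of Schmeidler (1969) is the solution of a lexicographical minimization problem. It is usually computed by a sequence of linear programs, and the length of the sequence depends on how many coalitions are discarded after each program.

The approach goes back to Kopelowitz (1967) and Maschler, Peleg and Shapley (1979). If one discards every coalition whose payoff is determined by the equations found so far, each program contributes an independent equation, and $n-1$ programs suffice for $n$ players. Solymosi (1993) has a procedure of this kind. Short accounts of the rank argument can be found in Könemann and Toth (2020, §2) and, for the prenucleolus, in Delbianco and Tohmé (2026, Lemma 1). In these procedures the removal of all determined coalitions is one of the instructions.

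The algorithm of Potters, Reijnierse and Ansing (1996), henceforth PRA, has no such instruction. It elaborates a scheme of Maschler, Potters and Tijs (1992) within a single simplex tableau, and it discards only coalitions that can be read off from individual rows. The main theorem of PRA says that $n-1$ programs suffice all the same. Their proof is a reduction to the rank argument. They first show that the tableau always defines the same linear variety as a second system of equations, written in terms of the nucleolus. They then show that the collection of detected coalitions is closed under linear dependence. We know of no other proof for this algorithm. (Derks and Kuipers (1996) is a working paper on a simplex implementation for the prenucleolus, which we have not been able to consult.)

The proof below dispenses with both steps and with the rank argument. It inspects one row in each loop, the row of the objective variable $t$, and shows that this row contains at least two other variables. Coalitions, excesses and the nucleolus play no part in the count.

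The ingredients are known. The number of nonbasic variables is the dimension of the variety that PRA consider. They use the fact that basic variables cannot cancel in a combination of rows at the end of the proof of their Claim 2, and the special form of the $t$-column in their Lemma 1. Our contribution is to apply these facts directly to the row of $t$, which makes the rest of the argument unnecessary.

Section 2 fixes the terminology. In §3 we state the algorithm and, to be self-contained, verify that it is well defined and correct. The proof of the theorem is in §4, and §5 illustrates it. In §6 the same count answers a question of PRA about the general nucleolus.

**2. Preliminaries.** Let $(N,v)$ be a TU-game with $n\ge 2$ players and a nonempty imputation set. After subtracting an additive game, which only translates the nucleolus, we have $v(\{i\})=0$ for all $i\in N$ and $v(N)\ge 0$. (PRA also assume $v(N)>0$ and $v\ge 0$; we do not need this.) Write
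$$x(S)=\sum_{i\in S}x_i,\qquad E_S(x)=v(S)-x(S),\qquad I(v)=\{x\in\mathbb R^N_+\mid x(N)=v(N)\}.$$
Arrange the *excesses* $E_S(x)$, $S\ne\emptyset,N$, in weakly decreasing order. Exactly one point of $I(v)$ minimizes the resulting vector lexicographically (Schmeidler 1969). This point is the *nucleolus* $\mathrm{Nu}$.

A linear equation, or *row*, *contains* a variable if the coefficient of that variable is nonzero. A *tableau* is a system of rows with nonnegative right-hand sides in which every row has a designated *basic* variable, with coefficient $1$ in that row and $0$ in all other rows. The remaining variables are *nonbasic*. A *feasible point* is a nonnegative solution. One feasible point is obtained by setting the nonbasic variables to zero.

A *pivot* consists of invertible row operations and exchanges one basic variable for one nonbasic variable. The only result we need from linear programming is the finiteness of the simplex method. If a linear objective is bounded above on the feasible points of a tableau, the simplex method with an anticycling rule, such as that of Bland (1977), reaches in finitely many pivots a tableau in which the objective, expressed in the nonbasic variables, has no positive coefficient. Any such rule may be used below.

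**3. The algorithm.** The algorithm of PRA maintains a collection $\mathcal S$ of coalitions and a tableau
$$Ax+By=d,\qquad x\in\mathbb R^N_+,\quad y\in\mathbb R^{\mathcal S}_+. \tag{1}$$
Let $e\in\mathbb R^{\mathcal S}$ be the vector of ones.

DEFINITION. A row is *elementary* if it contains one variable $y_S$ and no other variable.

*Initialization.* Put $\mathcal S=2^N\setminus\{\emptyset,N\}$ and $c=\max_{S\in\mathcal S}v(S)$, and choose $i'\in N$. The first tableau has basic variables $x_{i'}$ and $y_S$ $(S\in\mathcal S)$, and its rows are
$$\begin{aligned}
x(N)&=v(N),\\
y_S-x(S)&=c-v(S) &&(S\in\mathcal S,\ i'\notin S),\\
y_S+x(N\setminus S)&=c+v(N)-v(S) &&(S\in\mathcal S,\ i'\in S).
\end{aligned}$$

*Loop.* As long as $\mathcal S\neq\emptyset$, do the following.

(a) Extend (1) with a new variable $t\ge0$ to
$$Ax+By+(Be)\,t=d. \tag{2}$$
Pivot $t$ into the basis and maximize $t$ by the simplex method. In the optimal tableau the row of $t$ reads
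$$t+\sum_{i\in N}a_ix_i+\sum_{S\in\mathcal S}b_Sy_S=\hat t,\qquad a\ge0,\quad b\ge 0. \tag{3}$$

(b) Reduce the optimal tableau in four steps.

- (i) For each $S$ with $b_S>0$, delete the variable $y_S$ and remove $S$ from $\mathcal S$.
- (ii) For each $i$ with $a_i>0$, erase $x_i$ from all rows and append the row $x_i=0$, with basic variable $x_i$.
- (iii) Delete the variable $t$ and its row, which now reads $t=\hat t$.
- (iv) Delete each elementary row together with its variable $y_S$, and remove $S$ from $\mathcal S$.

*The loop is well defined.* The first tableau has a bounded feasible set. Suppose that (1) has this property too and that $\mathcal S\ne\emptyset$. If $(x,y,t)$ is feasible for (2), then $(x,y+te)$ is feasible for (1), so the feasible set of (2) is bounded. Hence the $t$-column has a positive entry, the first pivot can be made by the usual ratio test, and the simplex method reaches an optimum. The variable $t$ stays basic, since each later pivot is on a positive entry of a column whose entry in the row of $t$ is negative. This gives (3).

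The variables other than $t$ contained in (3) are nonbasic, so steps (i) and (ii) leave every row its basic variable. Steps (iii) and (iv) delete rows together with their basic variables. The outcome is therefore a tableau. Its feasible points extend to feasible points of (2), so they again form a bounded set.

The next statement identifies the output. It is not used in §4.

PROPOSITION. *When the algorithm stops, the only feasible point of the tableau is* $\mathrm{Nu}$.

PROOF. Let $\Pi$ be the set of $x$-parts of the feasible points of (1). We show that every loop preserves three properties, all of which hold initially:

- $\mathrm{Nu}\in\Pi\subseteq I(v)$;
- each coalition removed from $\mathcal S$ has constant excess on $\Pi$;
- for some constant $c$, all feasible points satisfy $y_S=c-E_S(x)$ for all $S\in\mathcal S$.

By the third property, the feasible points of (2) are given by $x\in\Pi$, $t\geq0$ and $y_S=c-t-E_S(x)\ge0$ $(S\in\mathcal S)$. So the $x$-parts of the optimal points form the set $\Pi'$ of minimizers of $\max_{S\in\mathcal S}E_S$ on $\Pi$. By (3), a feasible point is optimal exactly when the variables treated in (i) and (ii) vanish. The feasible points of the new tableau are thus the optimal points with some constant coordinates omitted. Hence $\Pi$ becomes $\Pi'$, and the last two properties hold again, with $c-\hat t$ in place of $c$.

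Omitting common entries from two ordered vectors does not change their lexicographical comparison. By the first two properties for $\Pi$, the point $\mathrm{Nu}$ therefore minimizes on $\Pi$ the ordered vector of the excesses $E_S$, $S\in\mathcal S$, and in particular its first entry. So $\mathrm{Nu}\in\Pi'$.

When $\mathcal S=\emptyset$, every $x_i=-E_{\{i\}}(x)$ is constant on $\Pi$, and $\Pi=\{\mathrm{Nu}\}$. □

**4. The number of linear programs.**

THEOREM (Potters, Reijnierse and Ansing 1996). *The algorithm of §3 stops, and the number of linear programs it solves is at most $n-1$.*

The proof rests on two observations about rows.

CLAIM 1. *No row is elementary at the start of a loop.*

PROOF. In the first tableau every row contains an $x$-variable. Every loop ends by deleting all elementary rows. This creates no new ones, because the variable of an elementary row is basic and so occurs in no other row. □

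CLAIM 2. *Row* (3) *contains at least two variables besides $t$.*

PROOF. Row (3) arises by pivoting, so it is a linear combination of the rows of (2). If two or more rows have a nonzero multiplier, their basic variables cannot cancel, and (3) contains them. Otherwise (3) is a nonzero multiple of a single row of (2). This row contains $t$, whose coefficient is the sum of the $y$-coefficients, so it contains some $y_S$. By Claim 1 it also contains a variable different from $y_S$ and $t$. □

PROOF OF THE THEOREM. The first tableau has $n-1$ nonbasic variables, namely the $x_i$ with $i\ne i'$. In a loop, the introduction of $t$ raises their number by one, and the pivots leave it unchanged. By Claim 2, steps (i) and (ii) lower it by at least two, since each nonbasic variable contained in (3) is deleted or made basic. Steps (iii) and (iv) delete only basic variables. So every loop lowers the number of nonbasic variables, and there are at most $n-1$ loops, with one linear program each. □

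**5. An example.** Both cases of Claim 2 occur in the three-person example of PRA (§5), where $v(N)=9$, $v(12)=v(13)=5$, $v(23)=1$ and $i'=3$. At the start there are two nonbasic variables, $x_1$ and $x_2$.

In the first loop, (3) is the average of the two rows
$$t+y_{12}-x_1-x_2=0\qquad\text{and}\qquad t+y_3+x_1+x_2=14.$$
It reads $t+\frac12y_{12}+\frac12y_3=7$ and contains the basic variables of both. After $y_{12}$ and $y_3$ are deleted, one nonbasic variable, $y_2$, is left.

In the second loop, (3) comes from a single row. The nonelementary row $y_{13}+y_2=0$ is extended to $2t+y_{13}+y_2=0$ and divided by $2$. After $y_{13}$ and $y_2$ are deleted, no nonbasic variable is left, and the algorithm stops with $\mathrm{Nu}=(5,2,2)$.

**6. Final comments.**

*Other initial tableaus.* The argument of §4 applies to any initial tableau (1) that has a bounded feasible set and no elementary row, whatever the number of $x$-variables. If it has $k$ nonbasic variables, the algorithm stops after at most $k$ loops.

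*The general nucleolus.* PRA (§6) also run their algorithm on a nonempty polytope $\Pi=\{x\in\mathbb R^N_+\mid Px\le f\}\subseteq I(v)$ and a collection $\mathcal S\subseteq 2^N\setminus\{\emptyset,N\}$, which we may take to be nonempty. They start from a tableau for the system
$$Px+z=f,\qquad y_S-x(S)=c-v(S)\quad(S\in\mathcal S),\qquad x,y,z\ge0, \tag{4}$$
where $c=\max_{S\in\mathcal S}v(S)$, and they conjecture that $n-1$ loops still suffice. We treat the slack variables $z$ as further $x$-variables, and we do not count the work of finding the first tableau.

*With this convention, the algorithm needs at most $n$ loops when started from* (4), *and at most $n-1$ loops if the equation $x(N)=v(N)$ is added to* (4).

Indeed, in both cases the rows are independent and the feasible set is nonempty and bounded. So the system can be put in tableau form, with $n$ and $n-1$ nonbasic variables, respectively. If the sign constraints are ignored, every $x$ with $x(N)=v(N)$ extends to a solution. No $x(S)$ with $S\ne\emptyset,N$ is constant on this hyperplane, so no row is elementary. The previous comment now gives both bounds.

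Without the added equation the bound $n-1$ can fail. Take $n=2$, $v(N)=3$, $\mathcal S=\{\{1\},\{2\}\}$, and let $Px+z=f$ be
$$x_1+x_2+z_1=3,\qquad -x_1-x_2+z_2=-3,\qquad x_1+z_3=1.$$
The first program has two more rows, $y_i+t-x_i=0$ for $i=1,2$. Its unique optimum has $t=1$, $x=(1,2)$ and $y=(0,1)$. The positive variables $t,x_1,x_2,y_2$ are basic. The fifth basic variable is $z_1$ or $z_2$, because $z_1+z_2=0$ is a combination of rows. Hence (3) reads $t+y_1+z_3=1$. After steps (i) and (ii), the row of $y_2$ is $y_2+z_1=1$ or $y_2-z_2=1$. Neither is elementary, so a second loop follows.
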